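\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{{\bf Theorem}}
\newtheorem{coro}[thm]{{\bf Corollary}}
\newtheorem{lem}[thm]{{\bf Lemma}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\A}{{\bf A}}
\newcommand{\PP}{{\bf P}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cZ}{{\cal Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{List Sizes in Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real $k$-sparse signal $\x$ is determined up to sign by $2k$ generic phaseless measurements $\y=|\A\x|$. We ask how many $k$-sparse signals can share the same $\y$ when there are only $m=k+s$ measurements. For all $k,s\ge1$ and in every ambient dimension, we show that the answer for a generic matrix is within absolute constant factors of $\max\{2^{m/(s+1)},\,2^{m/s}\sqrt{s/m}\}$, and that no matrix does better by more than a constant factor. We find the exact value for large $m$ when $s\le\sqrt{m/\log_2 m}$, and also when $k/m$ is fixed. For complex signals, $m\ge 2k+1$ and large ambient dimension, the generic answer is exactly $\lfloor (m-1)/(m-2k+1)\rfloor$.
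\end{abstract}

\section{Introduction}\label{sec:intro}

Let ${\mathbb H}$ be $\R$ or $\C$, and suppose that a vector $\x\in{\mathbb H}^n$ with at most $k$ non-zero entries is observed through
\begin{equation}\label{model}
\y=|\A\x|,
\end{equation}
where $\A\in{\mathbb H}^{m\times n}$ and the modulus is taken in each coordinate.

Uniqueness for generic $\A$ was studied without sparsity by Balan, Casazza and Edidin \cite{BCE}. Ak\c{c}akaya and Tarokh \cite{AT}, and independently Wang and Xu \cite{WX}, showed that every $k$-sparse signal is determined up to global phase by $2k$ generic real or $4k-2$ generic complex measurements. The real count is the same as in compressed sensing. In \cite{AT} it is derived from a phaseless version of the minimum distance of a code, and is interpreted as saying that signs are worth little.

Past the limit set by the minimum distance, coding theory asks for a short list of candidates. For linear measurements this problem is solved. With $m=k+s$ and $n$ large, the largest number of $k$-sparse vectors with a common value of $\A\x$ is $\lceil k/s\rceil$ for generic $\A$. The lower bound is the generalized Singleton bound \cite{ST,Roth}, and the upper bound is due to Brakensiek, Gopi and Makam \cite{BGM}. We have not found the phaseless question in the literature. Work on real phase retrieval below the uniqueness threshold, such as \cite{FMNW}, has concentrated on almost every signal.

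The closest results concern list recovery. If the support is known, (\ref{model}) asks for the words of a linear code that have one of two given symbols in each position. Lower bounds exponential in the inverse gap to capacity are known for this problem \cite{CZ,LS}. For random linear codes of fixed rate over large finite fields, the sharp thresholds were found in \cite{BCDZ}: lists have fewer than $2^p$ words at rates below $1-1/p$. These theorems do not cover an unknown support, nor give the order of the list size as the rate tends to one.

In this note, we determine the real list size up to absolute constants for all $m>k$ and $n\ge k$, and exactly in two ranges. Its behavior changes when $s$ is of order $\sqrt{m/\log m}$. Above this scale, lists of the largest order come from independent sign changes. Below it, they come from the extremal case of the Littlewood--Offord problem. The proof has two main steps. One shows that most members of a large list have a common support. The other is a structure theorem for subspaces that contain many sign vectors. Section \ref{sec:results} contains the statements, Section \ref{sec:proof} the proofs, and Section \ref{sec:conc} the cases that remain open.

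\section{Problem Statement and Main Results}\label{sec:results}

Let $1\le k\le n$ and $m>k$. A \emph{solution} is a vector $\x$ with $\|\x\|_0\le k$ that satisfies (\ref{model}). The \emph{list size} $L(\A)$ is the supremum over $\y$ of the number of solutions, counted up to global phase. A property holds for \emph{generic} $\A$ if it holds outside a proper real algebraic subset. Logarithms are to base 2, and
$$s=m-k,\qquad \ell=\Big\lceil\frac ks\Big\rceil=\Big\lfloor\frac{m-1}s\Big\rfloor,\qquad
\Phi=\max\Big\{2^{m/(s+1)},\ 2^{m/s}\sqrt{s/m}\Big\}.$$

\begin{thm}\label{thm:order}
Every $\A\in\R^{m\times n}$ has $L(\A)\ge\Phi/6$. A generic $\A\in\R^{m\times n}$ has $L(\A)\le 27\,\Phi$.
\end{thm}

To give exact values, let $b(u)=\binom{u}{\lfloor (u-1)/2\rfloor}$ and
$$B=\max\big\{2^a\,b(u):\ a\ge0,\ u\ge1\text{ integers},\ a(s+1)+us+1\le m\big\}.$$

\begin{thm}\label{thm:exact}
A generic $\A\in\R^{m\times n}$ satisfies $B\le L(\A)\le2^{\ell-1}$. Moreover, $L(\A)=B$ in each of the following cases.
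\begin{enumerate}
\item[(a)] $\ell(s+1)\le m$. Here $B=2^{\ell-1}$, and no matrix has a smaller list size.
\item[(b)] $s\le\sqrt{m/\log m}$ and $m$ exceeds an absolute constant. Here the maximum defining $B$ is attained with $a+u=\ell$.
\end{enumerate}
\end{thm}

For $m\ge2k$ we have $\ell=1$, which is the real uniqueness theorem of \cite{AT,WX}. Case (a) applies to all large $m$ when $k/m$ is fixed. Case (b) shows, for example, that $k+1$ generic measurements have list size exactly $\binom{k}{\lfloor (k-1)/2\rfloor}$ for large $k$, whatever the value of $n$. We also obtain the cost of any prescribed list size to within one measurement:

\begin{coro}\label{cor}
Let $L_0\ge1$ be an integer and $p=1+\lfloor\log L_0\rfloor$. For $L(\A)\le L_0$ over $\R$, $k+\lceil k/p\rceil$ measurements are sufficient and $k+\lceil k/p\rceil-1$ are necessary.
\end{coro}

When signs are observed, the corresponding number is $k+\lceil k/L_0\rceil$. The complex case has no exponential growth:

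\begin{thm}\label{thm:complex}
Let $m\ge2k+1$ and $\Lambda=\lfloor (m-1)/(m-2k+1)\rfloor$. A generic $\A\in\C^{m\times n}$ has $L(\A)\le\Lambda$, with equality if $n\ge\Lambda(k-1)+1$.
\end{thm}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Notation}
We write ${\bf a}_j$ for the columns of $\A$, $\A_I$ for the submatrix with columns in $I$, and $\cV_I$ for its column space. Entrywise multiplication is denoted by $\odot$. For generic $\A$ the only solution for $\y={\bf 0}$ is zero, so in upper bounds we fix $\y\ne{\bf 0}$ and let $\Omega=\supp\y$. For a real solution $\x$, let $\PP_\x$ be the diagonal sign matrix with $\A\x=\PP_\x\y$ whose diagonal is $1$ outside $\Omega$. Its diagonal on $\Omega$ is the \emph{sign vector} of $\x$.

Let $S\subset\{\pm1\}^\Omega$ be non-empty, with linear span $W$. Its \emph{dimension} is $t=\dim W$, and its \emph{density} is $\varphi=|S|/2^t$. Some $t$ coordinates determine a vector of $W$, so $\varphi\le1$. Its number of \emph{components} is the largest $c$ such that $W$ is a sum of $c$ non-zero subspaces with disjoint supports. We call $S$ \emph{$\eta$-spread} if every non-zero linear form on $W$ is non-zero on at least $\eta|S|$ points of $S$.

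We use three known results.
\begin{itemize}
\item \emph{Generic intersections} \cite[Theorem 1.15]{BGM}. For generic $\A$ and index sets $I_1,\dots,I_f$ of size at most $m$,
\begin{equation}\label{bgm}
\dim\bigcap_{i=1}^f\cV_{I_i}=\max_\Pi\Big(\sum_{Q\in\Pi}\Big|\bigcap_{i\in Q}I_i\Big|-(|\Pi|-1)m\Big),
\end{equation}
where $\Pi$ runs over the partitions of $\{1,\dots,f\}$.
\item \emph{Erd\H{o}s--Littlewood--Offord} \cite{Erdos}. A real linear form with $r$ non-zero coefficients takes any given value on at most $\binom r{\lfloor r/2\rfloor}\le2^r\sqrt{2/(\pi r)}$ points of $\{\pm1\}^r$.
\item \emph{Erd\H{o}s--Ko--Rado} \cite{EKR}. Let $1\le h\le (r+1)/2$. An antichain of pairwise intersecting subsets of an $(r+1)$-set, each of size at most $h$, has at most $\binom r{h-1}$ members.
\end{itemize}

\subsection{Proof for the Real Case}

\subsubsection{Lower Bounds}
Fix a set $T$ of $k$ columns. If $\A_T$ is not injective, then $L(\A)=\infty$. Otherwise $\cV_T=\ker{\bf H}$ for some ${\bf H}\in\R^{s\times m}$. If non-zero vectors ${\bf v}_i\in\R^m$ have disjoint supports, then all sums $\sum\pm{\bf v}_i$ have the same modulus. Hence $L(\A)$ is at least half the number of sign choices with $\sum\pm{\bf Hv}_i={\bf 0}$. The special case in which every ${\bf Hv}_i$ vanishes is the product construction used in list recovery \cite{CZ,LS}.

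Let $(a,u)$ be admissible in the definition of $B$. Take disjoint blocks of coordinates: $a$ of size $s+1$, $u$ of size $s$, and one singleton. Call a block dependent if its columns in ${\bf H}$ are dependent. Such a block supports a non-zero vector of $\ker{\bf H}$, whose sign is unconstrained. The first $a$ blocks are dependent. Let $w+1$ be the number of independent blocks, so that $w\le u$ and there are $a+u-w$ dependent blocks.

If $w\le0$, the dependent blocks alone give $L(\A)\ge2^{a+u-1}$. Suppose that $w\ge1$. An independent block of size $s$ spans $\R^s$, so the column spaces of the independent blocks share a vector ${\bf h}\ne{\bf 0}$. Choose ${\bf v}_i$ on these blocks with ${\bf Hv}_i={\bf h}$, and double one of them if $w$ is even. Exactly $2b(w)$ choices of their signs give zero. In all cases, with $\gamma(w)=b(w)/2^w$,
\begin{equation}\label{lower}
L(\A)\ge2^{a+u}\min_{1\le w\le u}\gamma(w).
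\end{equation}
For generic $\A$, any $s$ columns of ${\bf H}$ are independent. Then $w=u$, which gives $L(\A)\ge B$.

For odd $w$ we have $\gamma(w)\ge1/\sqrt{2(w+1)}$, by the bound $\binom{2j}j\ge4^j/(2\sqrt j)$. For even $w$ we have $\gamma(w)=\frac w{w+1}\gamma(w+1)$. Thus $\gamma(w)\ge1/(3\sqrt w)$ always. Taking $u=1$, and then $(a,u)=(0,\ell)$, in (\ref{lower}) shows that every $\A$ satisfies
\begin{equation}\label{lower2}
L(\A)\ge2^{\lfloor m/(s+1)\rfloor-1},\qquad L(\A)\ge\frac{2^\ell}{3\sqrt\ell}.
\end{equation}
Since $m/s-1\le\ell\le m/s$, it follows that $L(\A)\ge\Phi/6$.

\subsubsection{A Dimension Inequality}
For the upper bounds we may append generic columns and assume $n\ge m$. We require that any $m$ columns be independent and that (\ref{bgm}) hold. We impose one more condition. For each set of pairs $(I,\PP)$, with $|I|\le k$ and $\PP$ a diagonal sign matrix, consider the homogeneous system
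\begin{equation}\label{system}
\A_I\,\xi_{I,\PP}=\PP{\bf v}\quad\text{for all pairs in the set},
\end{equation}
in the unknowns ${\bf v}$ and $\xi_{I,\PP}$. We require that its rank be the maximum over all $\A$. There are finitely many such systems, so this condition is generic.

A solution $\x$ is determined by the pair $(\supp\x,\PP_\x)$, so there are finitely many solutions. Let $\cN_\x=\cV_{\supp\x}^\perp$, which has dimension at least $s$. The next lemma comes from differentiating in $\A$, in the manner of the stress argument in rigidity theory \cite{Connelly}.

\begin{lem}\label{lem:dim}
For any set of solutions $\x$ and any subspaces $\cN'_\x\subset\cN_\x$,
$$\dim\sum_\x\cN'_\x\otimes\x\ \le\ \dim\sum_\x\PP_\x\cN'_\x\ \le\ m-1.$$
\end{lem}
\begin{proof}
Each $\PP_\x\cN_\x$ is orthogonal to $\y$, which gives the second inequality. For the first, it suffices to show that $\lambda_\x\in\cN_\x$ and $\sum\PP_\x\lambda_\x={\bf 0}$ imply $\sum\lambda_\x\x^T={\bf 0}$.

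The vector $\y$ and the given solutions solve (\ref{system}) for the pairs $(\supp\x,\PP_\x)$. For any matrix ${\bf E}$, the rank of this system is constant along $\A+\theta{\bf E}$ for small $\theta$. So this solution extends to a differentiable curve of solutions. At $\theta=0$ we get
$${\bf E}\x+\A\dot\x=\PP_\x\dot{\bf v},\qquad\supp\dot\x\subset\supp\x.$$
Multiplying by $\lambda_\x^T$ and summing gives $\sum\lambda_\x^T{\bf E}\x=0$. Since ${\bf E}$ is arbitrary, the claim follows.
\end{proof}

\subsubsection{Solutions with a Common Support}
Let $|T|=k$, and let $S$ be any non-empty set of sign vectors of solutions supported in $T$. If $S$ has dimension $t$ and $c$ components, then
\begin{equation}\label{budget}
st+c\le m.
\end{equation}
To see this, apply Lemma \ref{lem:dim} with $\cN'_\x=\cV_T^\perp$. The corresponding solutions span a space of dimension $t$, so the left side is $st$. Let $\y_i$ be the restriction of $\y$ to the support of the $i$th component of $W=\spn S$. Then $\PP_\x\y_i\in\y\odot W\subset\cV_T$. Hence the $c$ independent vectors $\y_i$ are orthogonal to every $\PP_\x\cV_T^\perp$, which proves (\ref{budget}).

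We next show that a dense, spread set has many components. Subspaces that contain more than half of the possible vertices of the $0/1$ cube were studied in \cite{MW,GJ}. We use the same coordinates as those papers, and the $3/4$ bound noted in \cite{GJ}, but we need to allow any density. Put
$$\beta(r)=\min\big\{3/4,\ \sqrt{8/(\pi r)}\big\}.$$

\begin{lem}\label{lem:structure}
Let $S\subset\{\pm1\}^\Omega$ be $\eta$-spread, with dimension $t$, density $\varphi$ and $c$ components. There are integers $q,\tau\ge0$ and $r_1,\dots,r_q\ge2$ such that, with $R=\sum r_i$,
$$\varphi\le2^{-\eta\tau}\prod_{i=1}^q\beta(r_i),\qquad t-c\le R+\tau.$$
If $q=1$ and $\tau=0$, then also $c\ge t-R+1$ and $|S|\le2^{t-R+1}b(R)$.
\end{lem}
\begin{proof}
Choose $t$ coordinates $z_1,\dots,z_t$ that parametrize $W=\spn S$, and regard $S$ as a subset of $\{\pm1\}^t$. Each coordinate in $\Omega$ is a linear form in $z$ that equals $\pm1$ on $S$. Start with $U=\emptyset$. As long as one of these forms involves at least two variables outside $U$, select it and add all its variables to $U$. Let $r_1,\dots,r_q$ be the numbers of variables added, so that $|U|=R$ at the end.

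Given the earlier variables, the $i$th selected form equals $\pm1$ for at most a fraction $\beta(r_i)$ of the values of its new variables. Here $\sqrt{8/(\pi r_i)}$ is twice the Erd\H{o}s bound. The bound $3/4$ holds because varying two of the variables produces at least three different values. So $z_U$ takes at most $2^R\prod\beta(r_i)$ values on $S$.

Every coordinate form now involves at most one variable outside $U$. Call $j\notin U$ \emph{tied} if some coordinate form is $\alpha_jz_j+\psi_j(z_U)$ with $\alpha_j\ne0$ and $\psi_j\not\equiv0$, and fix one such form. Let $\tau$ be the number of tied variables. If $j\notin U$ is not tied, every coordinate form involving $z_j$ is a multiple of $z_j$. Thus $j$ splits off a one-dimensional component of $W$. This gives $c\ge t-R-\tau$, with one more component if $R>0$.

When $\psi_j(z_U)\ne0$, at most one sign of $z_j$ makes $|\alpha_jz_j+\psi_j(z_U)|=1$. Let $d(z)$ count the tied $j$ with $\psi_j(z_U)\ne0$. A value of $z_U$ then extends to at most $2^{t-R-d(z)}$ points of $S$, and so
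$$\sum_{z\in S}2^{d(z)}\le2^t\prod\beta(r_i).$$
Since $S$ is $\eta$-spread, the mean of $d$ on $S$ is at least $\eta\tau$. Jensen's inequality gives the bound on $\varphi$.

Finally, let $q=1$. The values of $z_U$ inject into the sign solutions of a homogeneous equation with $R+1$ non-zero coefficients, which we may take positive. The sets of plus signs of these solutions form an antichain closed under complements. From each complementary pair choose one set of size at most $(R+1)/2$. The chosen sets intersect pairwise, since otherwise one would lie strictly inside the complement of another. By Erd\H{o}s--Ko--Rado there are at most $b(R)$ pairs.
\end{proof}

We need two estimates for the product in this lemma:
\begin{equation}\label{products}
\prod\beta(r_i)\le\sqrt{3/R}\quad(q\ge1),\qquad
\prod\beta(r_i)\le0.8\,\beta(R)\quad(q\ge2,\ R\text{ large}).
\end{equation}
The first holds because the largest $r_i$ is at least $R/q$, so that the product is at most $(3/4)^{q-1}\sqrt{8q/(\pi R)}$. For the second, if some $r_i\ge0.9R$, the product is at most $\frac34\beta(R)/\sqrt{0.9}$. Otherwise the $r_i$ can be split into two groups, each with sum at least $R/10$. The first estimate then bounds the product by $30/R$.

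\begin{lem}\label{lem:spread}
Let $0<\epsilon\le1/4$. Every non-empty $S\subset\{\pm1\}^\Omega$ has a subset of size at least $(1-2\epsilon)|S|$ that is $\epsilon\varphi$-spread, where $\varphi$ is the density of the subset.
\end{lem}
\begin{proof}
If the current set has density $\varphi$ and is not $\epsilon\varphi$-spread, pass to the zeros of a form that violates the condition. This removes less than a fraction $\epsilon\varphi$ of the points and lowers the dimension. The density therefore grows by a factor of at least $3/2$. Densities never exceed $1$, so the process stops, and the densities at which a step was taken sum to at most $2$.
\end{proof}

\begin{lem}\label{lem:common}
Let $S$ be a non-empty set of sign vectors of solutions supported in $T$, where $|T|=k$. Then $|S|\le6\Phi$. In the range of Theorem \ref{thm:exact}(b), if $S$ has dimension less than $\ell$, then $|S|\le0.6\,\Gamma$, where $\Gamma=2^\ell\beta(\ell)$.
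\end{lem}
\begin{proof}
Apply Lemma \ref{lem:spread} with $\epsilon=1/4$, and then Lemma \ref{lem:structure} to the subset, whose parameters we call $t,\varphi,c$. We get $R\le3/\varphi^2$ by (\ref{products}), and $\tau\le4\log(1/\varphi)/\varphi\le4/\varphi^2$. Thus $v=1+t-c$ is at most $8/\varphi^2$. By (\ref{budget}), $t(s+1)\le m+v-1$ and $1\le v\le m/s$. Therefore
$$|S|\le2\varphi2^t\le6\cdot\frac{2^{(m+v-1)/(s+1)}}{\sqrt v}.$$
The last fraction is log-convex in $v$, and is at most $\Phi$ both at $v=1$ and at $v=m/s$. This proves the first claim.

In the range of Theorem \ref{thm:exact}(b) we have, uniformly in $s$ as $m\to\infty$,
\begin{equation}\label{range}
\ell\sim m/s\to\infty,\qquad (s+1)\log m\le(1+o(1))\,\ell.
\end{equation}
We may assume $|S|\ge\Gamma/2$. Repeat the construction with $\epsilon=1/20$, and write $t=\ell-j$ with $j\ge1$. Then $\varphi\ge2^{j-2}\beta(\ell)$. This gives $j\le\frac12\log m+2$ and $\tau\le20\log(1/\varphi)/\varphi=o(\ell)$. By (\ref{budget}) and $m\le\ell s+s$,
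$$R\ge t(s+1)-m-\tau\ge\ell-s-j(s+1)-o(\ell).$$
By (\ref{range}), this is at least $(1/2-o(1))\ell$. Now $2^{j-2}\beta(\ell)\le\varphi\le\sqrt{3/R}$ forces $j=O(1)$, and the same display improves to $R\ge(1-o(1))\ell$. Hence $\varphi\le\beta(R)\le(1+o(1))\beta(\ell)$ by (\ref{products}). We conclude that $|S|\le\frac{10}9\varphi2^{\ell-1}\le(5/9+o(1))\Gamma$.
\end{proof}

\subsubsection{Solutions with Different Supports}
Fix $i_0\in\Omega$, and let $\cL$ be the set of solutions with $(\A\x)_{i_0}>0$. It contains one of each pair $\pm\x$, and we assume it is non-empty. Let $\cF\subset\cL$ be a largest subset on which $\A\x$ is constant. Put
$$f=|\cF|,\qquad\cL^*=\cL\setminus\cF,\qquad N=|\cL^*|.$$

We first show that
\begin{equation}\label{fiber}
\dim\sum_{\x\in\cF}\cN_\x\otimes\x\ge fs.
\end{equation}
Take a maximizing partition $\Pi$ in (\ref{bgm}) for the supports of the members of $\cF$. Let $J_Q$ be the intersection of the supports in a part $Q$. The space $\bigcap_Q\cV_{J_Q}$ lies in $\bigcap_\x\cV_{\supp\x}$, and its dimension is at least the right side of (\ref{bgm}). So the two spaces are equal, and the common value of $\A\x$ lies in each $\cV_{J_Q}$. By independence of the columns, all members of $Q$ are supported in $J_Q$ and coincide. The parts are therefore singletons, and
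$$\dim\sum_{\x\in\cF}\cN_\x=\sum_{\x\in\cF}(m-\|\x\|_0)\ge fs.$$
The map $\lambda\otimes\x\mapsto(\A\x)_{i_0}\lambda$ sends the space in (\ref{fiber}) onto this one, which proves (\ref{fiber}).

Write $\bar\x$ for the image of $\x$ in $\R^n/\spn\cF$. For $\cG\subset\cL^*$ define
$$\rho(\cG)=\dim\spn\{\bar\x:\x\in\cG\},\qquad\delta(\cG)=\dim\sum_{\x\in\cG}\cN_\x\otimes\bar\x,$$
and let $g(z)=\log(1+z/f)$. For $\cG'\subset\cG\subset\cL^*$ we have
\begin{align}
\delta(\cL^*)&\le m-1-fs,\label{d1}\\
\delta(\cG)&\ge\delta(\cG')+s\big(\rho(\cG)-\rho(\cG')\big),\label{d2}\\
\rho(\cG)&\ge g(|\cG|).\label{d3}
\end{align}
Inequality (\ref{d1}) follows from Lemma \ref{lem:dim} and (\ref{fiber}). Inequality (\ref{d2}) holds because each new independent $\bar\x$ adds a direct summand of dimension at least $s$. For (\ref{d3}), note that $\A$ maps $\spn(\cG\cup\cF)$ onto a space of dimension at most $\rho(\cG)+1$. This space contains at most $2^{\rho(\cG)}$ vectors of modulus $\y$ that are positive at $i_0$. Each has at most $f$ preimages in $\cL$, so $|\cG|+f\le f2^{\rho(\cG)}$.

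By (\ref{d1}) and (\ref{d2}), $f+\rho(\cL^*)\le\ell$. Consequently,
\begin{equation}\label{first}
\dim\spn\cL\le\ell,\qquad f\le\ell,\qquad|\cL|\le f2^{\rho(\cL^*)}\le2^{\ell-1}.
\end{equation}
When the supports vary, we can in effect replace $s$ by $s+1$ in this argument.

\begin{lem}\label{lem:support}
If $N>25\cdot2^{m/(s+1)}$, then some set of $k$ indices contains the supports of at least $3N/4$ members of $\cL^*$.
\end{lem}
\begin{proof}
Fix $\cG\subset\cL^*$ and an ordering of the $n$ indices. Let $\cZ_j$ be the set of $\x\in\cG$ for which $j$ is one of the first $s$ zero positions of $\x$. Thus $\sum_j|\cZ_j|=s|\cG|$. We claim that
\begin{equation}\label{pivot}
\delta(\cG)\ge\sum_j\rho(\cZ_j).
\end{equation}
If $\x\in\cZ_j$, then $\supp\x$ and the indices up to $j$ together number at most $k+s=m$. So some $\lambda\in\cN_\x$ has ${\bf a}_j^T\lambda=1$ and ${\bf a}_i^T\lambda=0$ for all $i$ before $j$. On $\sum_{\x\in\cG}\cN_\x\otimes\bar\x$, define $\pi_j(\lambda\otimes\bar\x)=({\bf a}_j^T\lambda)\bar\x$. Then $\pi_j$ has rank at least $\rho(\cZ_j)$ on the common kernel of the earlier $\pi_i$. Summing these ranks proves (\ref{pivot}).

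Suppose that $0\le\alpha\le|\cG|/2$, and that any $s$ of the sets $\cZ_j$ have total size at most $s|\cG|-\alpha$. The sequence $(|\cZ_j|)$ is then majorized by the sequence consisting of $s-1$ copies of $|\cG|$, followed by $|\cG|-\alpha$, $\alpha$ and zeros. Since $g$ is concave and increasing with $g(0)=0$, (\ref{d3}) and (\ref{pivot}) give
\begin{equation}\label{major}
\delta(\cG)\ge s\,g(|\cG|/2)+g(\alpha).
\end{equation}

Let $T$ be the set of indices at which more than $N/2$ members of $\cL^*$ are non-zero. If the conclusion of the lemma fails, one of the two cases below occurs. In each we find an integer $h\ge1$ with
\begin{equation}\label{target}
m\ge sh+(s+1)\log\frac N{4h}-\log\big((h+1)(h+2)\big).
\end{equation}

\emph{Case 1: $|T|>k$.} Take $\cG=\cL^*$ and order $T$ first. Every member has its first zero in $T$, and $|\cZ_j|<N/2$ for $j\in T$. So any $s$ of the sets $\cZ_j$ have total size at most $sN-N/2$, whether or not one of their indices is in $T$. Now (\ref{d1}) and (\ref{major}) give $m\ge fs+(s+1)\log(N/(2f))$. This implies (\ref{target}) with $h=f$.

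\emph{Case 2: more than $N/4$ members are not supported in $T$.} Set $\cG_0=\cL^*$. As long as possible, choose $j_i\notin T$ at which some member of $\cG_{i-1}$ is non-zero, and let $\cG_i$ consist of the members of $\cG_{i-1}$ that vanish at $j_i$. The numbers $\mu_i=|\cG_{i-1}|-|\cG_i|$ sum to more than $N/4$. So there is a first $i$ with
$$\mu_i\ge\alpha:=\frac N{4i(i+1)}.$$
For this $i$ we have $|\cG_{i-1}|\ge3N/4$. Also $\mu_i\le N/2$ because $j_i\notin T$, so $|\cG_i|\ge N/4$.

Take $\cG=\cG_{i-1}$ and order $j_i$ first, so that $\cZ_{j_i}=\cG_i$. A choice of $s$ sets that includes $\cZ_{j_i}$ has total size at most $s|\cG|-\mu_i$. Any other choice has total size at most $s|\cG|-|\cG_i|$. Thus (\ref{major}) applies with this $\alpha$.

Each of the first $i-1$ steps lowers the dimension of the span in $\R^n$. Hence $\rho(\cG_0)-\rho(\cG_{i-1})\ge\max\{0,i-1-f\}$. With $h=\max\{f,i-1\}$, inequalities (\ref{d1}), (\ref{d2}) and (\ref{major}) give
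$$m\ge sh+s\log\frac{3N}{8f}+\log\frac N{4fi(i+1)},$$
which implies (\ref{target}).

Dividing (\ref{target}) by $s+1\ge2$ gives $N\le4h(h+2)2^{-h/2}\,2^{m/(s+1)}$. The factor $4h(h+2)2^{-h/2}$ is largest at $h=5$, where it is less than $25$. This contradicts the hypothesis.
\end{proof}

\subsubsection{Combining the Cases}
Lemmas \ref{lem:common} and \ref{lem:support} give $N\le\max\{25\Phi,8\Phi\}$. By (\ref{first}), $f\le m/s\le2m/(s+1)\le2\Phi$. Thus $|\cL|\le27\Phi$, which completes the proof of Theorem \ref{thm:order}.

The bounds $B\le L(\A)\le2^{\ell-1}$ have been proved, and Theorem \ref{thm:exact}(a) follows from them and (\ref{lower2}). For Corollary \ref{cor}, $s=\lceil k/p\rceil$ gives $\ell\le p$, and so $L(\A)\le2^{p-1}\le L_0$ for generic $\A$. If $0\le s\le\lceil k/p\rceil-2$, then $(p+1)(s+1)\le m$. The first bound in (\ref{lower2}), which is immediate also for $s=0$, then gives $L(\A)\ge2^p>L_0$. For $m<k$ the list size is infinite.

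It remains to prove Theorem \ref{thm:exact}(b). Choose $\y$ with $|\cL|=L(\A)$. Then
$$|\cL|\ge b(\ell)=(1/2-o(1))\,\Gamma.$$
By (\ref{range}), $b(\ell)/2^{m/(s+1)}\ge2^{m/(s(s+1))}/(6\sqrt m)\to\infty$. Since $f\le\ell$, Lemma \ref{lem:support} applies and provides a set $T$ of $k$ indices. Let $S$ be the set of sign vectors of all solutions supported in $T$, counting both $\x$ and $-\x$. Then $|S|\ge3N/2\ge(3/4-o(1))\Gamma$, so $S$ has dimension at least $\ell$ by Lemma \ref{lem:common}.

By (\ref{first}), the solutions supported in $T$ therefore span $\spn\cL$. So every solution is supported in $T$, the dimension of $S$ is $\ell$, and
$$|S|=2|\cL|,\qquad\varphi\ge(1-o(1))\beta(\ell).$$
Lemma \ref{lem:common} also shows that a hyperplane of $\spn S$ contains at most $0.6\,\Gamma$ points of $S$. Hence $S$ is $\frac14$-spread.

Apply Lemma \ref{lem:structure} to $S$ itself. We have $\tau\le4\log(1/\varphi)=o(\ell)$, and $c\le s$ by (\ref{budget}), so $R\ge(1-o(1))\ell$. If $q\ge2$ or $\tau\ge1$, then (\ref{products}) gives $\varphi\le2^{-1/4}\beta(R)$, which is false for large $m$. Therefore $q=1$ and $\tau=0$. With $a=\ell-R$, the last part of Lemma \ref{lem:structure} and (\ref{budget}) yield
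$$|\cL|\le2^ab(R),\qquad a(s+1)+Rs+1=\ell s+a+1\le m.$$
Thus $L(\A)\le2^ab(R)\le B\le L(\A)$, with $a+R=\ell$. \qed

\subsection{Proof for the Complex Case}

Put $\sigma=m-2k+1$. All dimensions below are real dimensions. The upper bound is a dimension count of the kind used in \cite{BCE,AT,WX}. We use the fact that a semialgebraic set of positive codimension lies in a proper real algebraic subset.

Consider linearly independent $k$-sparse vectors $\x_1,\dots,\x_D$ with the same measurements. We may normalize so that $\|\x_1\|_2=1$ and the first non-zero entry of each $\x_i$ is positive. Such tuples depend on at most $(2k-1)D-1$ parameters. For a fixed tuple, a row of $\A$ maps linearly onto its vector of values $(z_1,\dots,z_D)\in\C^D$. The condition $|z_1|=\dots=|z_D|$ has codimension $D-1$. So the matrices that admit such a tuple have codimension at least
$$m(D-1)-(2k-1)D+1=\sigma D-(m-1),$$
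which is positive for $D>\Lambda$.

Now suppose that some pairwise inequivalent solutions are linearly dependent. A minimal dependence has the form $\x_0=\sum_{i=1}^Dc_i\x_i$, with $\x_1,\dots,\x_D$ independent and all $c_i\ne0$. Here $D\ge2$, because proportional solutions are equivalent. After rotating $\x_0$ we may take $c_1>0$, so the coefficients add $2D-1$ parameters. Each row must also satisfy $|\sum c_iz_i|=|z_1|$. The trigonometric polynomial $|\sum_j c_je^{{\rm i}\theta_j}|^2$ is not constant, so the conditions on each row now have codimension at least $D$. These matrices have codimension at least $mD-(2k+1)D+2>0$. For generic $\A$, inequivalent solutions are therefore independent, and $L(\A)\le\Lambda$.

For the lower bound we may assume $\Lambda\ge2$, and hence $k\ge2$. Choose disjoint sets $J_1,\dots,J_\Lambda\subset\{2,\dots,n\}$ of size $k-1$. Let $M_i\cong\C{\rm P}^{k-1}$ be the projective space of vectors supported in $\{1\}\cup J_i$. Let $H\subset\R^m$ be the hyperplane of vectors with sum zero. Define $F([\x])=|\A\x|^2/\|\A\x\|_2^2$ and
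$$G:M_1\times\dots\times M_\Lambda\to H^{\Lambda-1},\qquad G=\big(F([\x_i])-F([\x_\Lambda])\big)_{i<\Lambda}.$$
Then $G$ vanishes at $o=([{\bf e}_1],\dots,[{\bf e}_1])$, where ${\bf e}_1$ is the first standard basis vector.

We claim that $dG$ is surjective at $o$ for generic $\A$. Let $T_i\subset H$ be the image under $dF$ of the tangent space of $M_i$ at $[{\bf e}_1]$. It is spanned by the real and imaginary parts of $\overline{{\bf a}_1}\odot{\bf a}_j$, $j\in J_i$, projected onto $H$ along $|{\bf a}_1|^2$. If ${\bf a}_1$ has no zero entry, the other columns can be chosen to make the $T_i$ arbitrary subspaces of dimension $2k-2$. Their orthogonal complements in $H$ have dimension $\sigma$, and can be made independent because $\Lambda\sigma\le m-1$. This independence is equivalent to surjectivity of $dG$ at $o$. The entries of $dG$ are rational in the real and imaginary parts of $\A$, so the claim follows.

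The map $G$ must then have a second zero. If its domain has larger dimension than its target, this follows from the implicit function theorem. If the dimensions are equal and $o$ were the only zero, $G$ would have degree one modulo 2. But a map from a closed manifold to a Euclidean space of the same positive dimension is not onto, and so has degree zero modulo 2 \cite[\S4]{Milnor}.

At the second zero, suitable multiples of $\x_1,\dots,\x_\Lambda$ have the same measurements. Suppose that two of the points $[\x_i]$ coincide. They then equal $[{\bf e}_1]$, and since the zero is not $o$, some $k$-sparse $\x$ independent of ${\bf e}_1$ has $|\A\x|=|\A{\bf e}_1|$. The first count above, with $D=2$ and $\x_1={\bf e}_1$ fixed, shows that this happens in codimension at least $m-(2k-1)>0$. For generic $\A$ the $\Lambda$ solutions are therefore inequivalent, which proves Theorem \ref{thm:complex}. \qed

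\section{Discussion and Conclusion}\label{sec:conc}

We have measured the ambiguity of sparse phase retrieval below its uniqueness threshold. At a fixed ratio $k/m$, discarding the signs of real measurements changes the list size from $\ell$ to $2^{\ell-1}$. The two numbers agree for $\ell=1$, which is the coincidence observed in \cite{AT}, and for $\ell=2$, but for no larger $\ell$. In contrast, not knowing the support costs at most an absolute constant factor, since our real bounds hold equally for $n=k$. In both ranges of Theorem \ref{thm:exact} it costs nothing.

Outside those ranges we have not determined the exact value, and it can exceed $B$. For example, let $m=4s+1$ with $s\ge2$, so that $B=4$, and let $\A$ be generic. Split a vector of $\ker{\bf H}$ with $s+1$ non-zero entries into three non-zero pieces with disjoint supports. Pair each piece with a vector on $s$ new coordinates that has the same image under ${\bf H}$. The signed images sum to zero if the signs are opposite within each pair, or if all six signs agree. These ten choices give $L(\A)\ge5$. This configuration resembles the stars of \cite{MW,GJ}, which may govern the remaining cases.

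Generic matrices are also not always exactly optimal, as they are for linear measurements. For $k=n=3$ and $m=4$, the measurements $|x_1|,|x_2|,|x_1+x_2|,|x_3|$ have list size $2$, whereas $B=3$. Theorem \ref{thm:order} limits any such gain to a constant factor.

Our complex result concerns generic matrices and does not cover $m=2k$. It would also be of interest to find explicit matrices with these list sizes for which the list can be computed efficiently.

\begin{thebibliography}{99}
\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 20, pp. 345--356, 2006.
\bibitem{AT} M. Ak\c{c}akaya and V. Tarokh, ``New conditions for sparse phase retrieval,'' arXiv:1310.1351, 2013.
\bibitem{WX} Y. Wang and Z. Xu, ``Phase retrieval for sparse signals,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 37, 2014; arXiv:1310.0873.
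\bibitem{ST} C. Shangguan and I. Tamo, ``Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius,'' in \emph{Proc. STOC}, 2020.
\bibitem{Roth} R. M. Roth, ``Higher-order MDS codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{BGM} J. Brakensiek, S. Gopi and V. Makam, ``Generic Reed--Solomon codes achieve list-decoding capacity,'' in \emph{Proc. STOC}, 2023; arXiv:2206.05256.
\bibitem{FMNW} M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, ``Phase retrieval from very few measurements,'' \emph{Linear Algebra Appl.}, vol. 449, 2014.
\bibitem{CZ} Y. Chen and Z. Zhang, ``Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds,'' in \emph{Proc. STOC}, 2025.
\bibitem{LS} R. Li and N. Shagrithaya, ``Near-optimal list-recovery of linear code families,'' in \emph{Proc. RANDOM}, 2025.
\bibitem{BCDZ} J. Brakensiek, Y. Chen, M. Dhar and Z. Zhang, ``Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities,'' in \emph{Proc. STOC}, 2026; arXiv:2510.13775.
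\bibitem{Erdos} P. Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, pp. 898--902, 1945.
\bibitem{EKR} P. Erd\H{o}s, C. Ko and R. Rado, ``Intersection theorems for systems of finite sets,'' \emph{Quart. J. Math.}, vol. 12, pp. 313--320, 1961.
\bibitem{Connelly} R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, pp. 549--563, 2005.
\bibitem{MW} N. Melo and A. Winter, ``Intersection patterns of linear subspaces with the hypercube,'' arXiv:1712.01763, 2017.
\bibitem{GJ} C. Groenland and T. Johnston, ``Intersection sizes of linear subspaces with the hypercube,'' arXiv:1810.02729, 2018.
\bibitem{Milnor} J. Milnor, \emph{Topology from the Differentiable Viewpoint}. Univ. Press of Virginia, 1965.
\end{thebibliography}

\end{document}
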